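# Testing approximate additivity of a convex regression – what is possible near a given alternative?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests designed to establish that the squared $L^2$ distance $M^2$ of a $d$-variate regression function from the additive functions lies below a given threshold. The response is bounded by 1. The design density is bounded above and below on the unit cube, and is known or sufficiently smooth. The regression function is only assumed to be convex.

For every convex $m_0$ with $|m_0|\le 1/2$, we determine the margin below the threshold that a uniformly valid test needs in order to have power on an $L^2$ ball around $m_0$. The result covers all radii between a local testing radius and the local estimation error. It is sharp up to constants independent of $m_0$, with no logarithmic gaps. At the largest radius the margin is $M(m_0)/\sqrt n+J^{(d+3)/(d+6)}/n$, where $J$ is an explicit integral counting the degrees of freedom of $m_0$. One procedure attains this margin for all $m_0$ simultaneously. We also show that $J/n$ is the local minimax risk for estimating the regression function, and that honest confidence balls adapt to it. The lower bounds are proved with binary responses.

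AMS Subject Classification: 62G08, 62G10, 62G15, 52A41

Keywords and Phrases: additive models, precise hypotheses, convex regression, local minimax rates, Macbeath regions

## 1 Introduction

Suppose that we observe independent copies of a pair $(X,Y)$ with

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\tag{1.1}$$

where $X$ has a density $f$ on $Q=(0,1)^d$, $d\ge2$. Let $L^2_{add}$ be the space of square integrable functions of the form $g_1(x_1)+\dots+g_d(x_d)$. The prediction error caused by working with an additive model is

$$M^2=M^2(m)=\min_{g\in L^2_{add}}\int (m-g)^2f .\tag{1.2}$$

Dette and von Lieres und Wilkau (2001), following Berger and Delampady (1987), argue that an additive model should be justified by rejecting the precise hypothesis

$$H_\eta:\ M^2>\eta .\tag{1.3}$$

They measure the distance through the marginal integration projection, which agrees with (1.2) for independent predictors. They derive the limit laws of four kernel statistics and rank the tests by their behaviour at a fixed alternative.

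Two questions remain. First, the level of these tests is pointwise asymptotic and requires $d$ derivatives of $m$. A uniform guarantee needs a prior restriction, because a rapidly oscillating interaction cannot be told apart from noise [compare Donoho (1988)]. A numerical bound on derivatives is rarely available. Convexity or concavity, by contrast, is often implied by theory, as for cost, production and utility functions, and it involves no constant. Second, a ranking of four statistics does not say what the best of *all* valid tests can achieve near a given alternative.

We answer the second question when convexity is the only restriction on $m$. With each convex function $m_0$ we associate a number $J_n$, computed from the windows of an ideal local average. Under the assumptions of Section 3 (bounded responses, a regular design, and $|m_0|\le1/2$ for the lower bounds), the following holds.

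* The local minimax risk for estimating $m$ near $m_0$ is of order $J_n/n$.
* On the ball of this squared radius, $H_\eta$ can be rejected reliably if and only if $\eta-M^2$ is at least of order
$$\frac{M(m_0)}{\sqrt n}+\frac{J_n^{(d+3)/(d+6)}}{n}.\tag{1.4}$$
One procedure achieves this for every $m_0$.
* A similar formula gives the margin on smaller balls, down to a local testing radius.

The number $J_n$ ranges from order $(\log n)^d$ for piecewise affine functions to order $n^{d/(d+4)}$ for smooth strongly convex ones. Whether the model check suffers from the curse of dimensionality is therefore decided by the geometry of the true function, although the level is guaranteed over all convex functions.

Minimax tests of exact additivity over smoothness classes were found by Abramovich, De Feis and Sapatinas (2009) and Comminges and Dalalyan (2013). Kania, Manole, Wasserman and Balakrishnan (2025) treat hypotheses with a tolerance in sequence, white noise and density models. These are worst case results. Function-by-function optimality under convexity was established by Cai, Low and Xia (2013) for the value of a univariate function at a point. For the global loss with $d=1$, Guntuboyina and Sen (2015) give local lower bounds at functions with curvature, and Bellec (2021) gives confidence balls adapting to piecewise affine functions. For $d\ge2$ there are worst case rates and bounds at piecewise affine functions [see Han and Wellner (2016), Kur, Gao, Guntuboyina and Sen (2024)]. Prasadan and Neykov (2024) give risk bounds in terms of abstract local entropy. We know of no published result that determines the local rate at every multivariate convex function, either for the function or for a quadratic functional of it.

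Section 2 introduces $J_n$ and the test statistic. Section 3 contains the results and two examples. The proofs are in the appendix.

## 2 Local bandwidths revisited

Let $\mathcal F$ be the set of convex functions $Q\to[-1,1]$. We write $|B|$ for the volume of a set, $\|\cdot\|$ for the norm of $L^2(Q)$, and $\|\cdot\|_f$ for the norm weighted by $f$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, the level $\alpha$, and the bounds $f_\pm$ of assumption (A2) below.

For $\phi\in\mathcal F$, $x\in Q$ and $\delta>0$, define the window

$$U(x,\delta)=\{z:\ x\pm z\in Q,\ \ \phi(x+z)+\phi(x-z)-2\phi(x)<\delta\}.$$

This set is open, symmetric and convex, and convexity of $\phi$ gives

$$U(x,\delta)\subset U(x,t\delta)\subset t\,U(x,\delta),\qquad t\ge1.\tag{2.1}$$

Hence $\delta^2|U(x,\delta)|$ is continuous and strictly increasing in $\delta$. For $\tau>0$ put

$$\delta_\tau(x)=\max\{\delta\le1:\ \delta^2|U(x,\delta)|\le\tau\},\qquad w(\phi,\tau)=\int_Q\delta_\tau^2,\qquad J(\phi,\tau)=\frac{w(\phi,\tau)}{\tau}.\tag{2.2}$$

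The function $w(\phi,\cdot)$ is continuous and nondecreasing. Under a uniform design, an average over $x+U(x,\delta)$ has bias at most $\delta/2$ and variance of order $1/(n|U(x,\delta)|)$. The choice $\tau=1/n$ balances the two, and the number in (1.4) is $J_n=J(m_0,1/n)$.

The windows are functional versions of Macbeath regions. Our covering argument adapts the economic cap covering of Bárány and Larman (1988) [see also Arya, Arya, da Fonseca and Mount (2019)].

For an open parallelepiped $B$, let $3B$ be its dilation about its centre. A finite family $\mathcal C$ of such sets is called a *cover* if

$$3B\subset Q\ \ (B\in\mathcal C),\qquad \sum_{B\in\mathcal C}1_{3B}\le\kappa_d,\qquad \Big|Q\setminus\bigcup_{B\in\mathcal C}B\Big|\le\frac{2d}{n},$$

where the constant $\kappa_d$ is fixed in Section A.1. Put

$$\mathcal E(\phi,\mathcal C)=\sum_{B\in\mathcal C}\ \min_{p\text{ affine}}\int_{3B}(\phi-p)^2 .$$

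Bounded overlap gives

$$\mathcal E(\phi,\mathcal C)\le2\mathcal E(\psi,\mathcal C)+2\kappa_d\|\phi-\psi\|^2.\tag{2.3}$$

Now order the sets of $\mathcal C$, cut each one into $\ell^d$ congruent parallelepipeds, and remove from each piece the points lying in earlier sets. Let $V(\mathcal C,\ell)$ consist of the functions that are affine on each resulting piece and vanish elsewhere. Its dimension is at most $(d+1)\ell^d\,\#\mathcal C$.

**Lemma 2.1.** *Let $d\ge1$, $\phi\in\mathcal F$ and $n\ge n_0(d)$.*

*(i) For every cover $\mathcal C$ and every integer $\ell\ge1$,*
$$\operatorname{dist}^2(\phi,V(\mathcal C,\ell))\lesssim\ell^{-3}\mathcal E(\phi,\mathcal C)+1/n.$$

*(ii) If $\tau\le1/n$, then $J(\phi,\tau)\gtrsim\log^d(1/\tau)$, and there is a cover with $\#\mathcal C\lesssim J(\phi,\tau)$ and $\mathcal E(\phi,\mathcal C)\lesssim w(\phi,\tau)$.*

By (2.3) and part (i), a cover adapted to a pilot estimate also controls the fine structure of every convex function near that estimate. This is why a bound on the bias can be computed from the data.

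To avoid fractions, let the sample size be $3n$ and split the sample into three equal parts. The first part yields a density estimate $\hat f$ and a pilot $\tilde m\in\mathcal F$ with finitely many possible values. Write $e_i=Y_i-\tilde m(X_i)$. For a finite dimensional space $W$, let $K_W$ be the kernel of the orthogonal projection onto $W$ in $L^2(\hat f)$, and set

$$S_n(W)=\frac1{n(n-1)}\sum_{i\ne j}K_W(X_i,X_j)e_ie_j .$$

Below, $L$, $C_1$ and $C_2$ are sufficiently large constants, and minimization is understood up to a factor 2.

**The radius.** Choose a cover $\mathcal C_1$ minimizing $\hat s=\mathcal E(\tilde m,\mathcal C_1)+\sqrt{\#\mathcal C_1}/n$. Compute $S=S_n(V(\mathcal C_1,L)+\mathbb R\tilde m)$ from the second part of the sample. Let $\hat\rho$ be $C_1(S_++\hat s)$, rounded up to an integer power of 2.

**The statistic.** Choose a cover $\mathcal C_2$ and an integer $\ell\ge1$ minimizing

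$$\hat R=\ell^{-3}\{\mathcal E(\tilde m,\mathcal C_2)+\hat\rho\}+\sqrt{\ell^d\,\#\mathcal C_2}\,/n .$$

Let $\hat\Pi$ be the projection onto $L^2_{add}$ in $L^2(\hat f)$. Put $\tilde\Delta=(I-\hat\Pi)\tilde m$ and $V_2=V(\mathcal C_2,\ell)+\mathbb R\tilde m$. From the third part of the sample compute

$$T_n=\frac1n\sum_i\{\tilde\Delta^2(X_i)+2\tilde\Delta(X_i)e_i\}+S_n\big((I-\hat\Pi)V_2\big).\tag{2.4}$$

With $\zeta=n^{-0.32}$, we reject $H_\eta$ if

$$T_n+\Gamma_n\le\eta,\qquad \Gamma_n=C_2\Big\{\hat R+\big(\|\tilde\Delta\|+\sqrt{\hat\rho}\big)\big(n^{-1/2}+\zeta\sqrt{\hat\rho}\big)\Big\}.\tag{2.5}$$

The first term of (2.4) is a difference of residual sums of squares and the second is a $U$-statistic in the residuals. They correspond to $T_{3,n}$ and $T_{0,n}$ of Dette and von Lieres und Wilkau (2001). Such second order corrections go back to Bickel and Ritov (1988), Laurent (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Estimating the loss of a pilot on fresh data follows Robins and van der Vaart (2006). What is particular to our construction is the choice of the spaces.

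## 3 Main results and two examples

Fix $d\ge2$ and $\alpha\in(0,1/2)$. Let $\mathcal P$ be the set of all laws of $(X,Y)$ satisfying the following assumptions.

(A1) $|Y|\le1$ and $m\in\mathcal F$.

(A2) $f$ belongs to a given class $\mathcal D$ of densities with $0<f_-\le f\le f_+<\infty$. There is an estimator $\hat f$ with values in $[f_-,f_+]$ such that $\sup_{f\in\mathcal D}P(\|\hat f-f\|_\infty>n^{-0.32})\to0$.

The estimation requirement in (A2) is trivial if the density is known, however rough it is. It also holds for a bounded subset of $C^d([0,1]^d)$, where the usual uniform rate is $(\log n/n)^{1/3}$. This is the order of design smoothness used by Dette and von Lieres und Wilkau (2001). All statements below hold for $n\ge n_0$, with $n_0$ depending only on $d$, $\alpha$ and the objects in (A2).

A test of $H_\eta$ is *valid* if it rejects with probability at most $\alpha$ under every $P\in\mathcal P$ with $M^2>\eta$. Fix $m_0\in\mathcal F$, $f\in\mathcal D$ and $\rho>0$. The *margin* $\epsilon_n(m_0,\rho)$ is the infimum of all $\epsilon>0$ with the following property. For each $\eta$, some valid test rejects with probability at least $1-\alpha$ under every $P\in\mathcal P$ with design $f$ and

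$$\|m-m_0\|^2\le\rho,\qquad M^2(m)\le\eta-\epsilon.\tag{3.1}$$

Define $\tau_n=\tau_n(m_0)$ by $n^2\tau_nw(m_0,\tau_n)=1$. Equivalently, $w=\sqrt J/n$ at $\tau_n$, which is the detection boundary of a $\chi^2$ test with $J$ degrees of freedom. Lemma 2.1 and $w\le1$ give $n^{-2}\le\tau_n\le n^{-1}$. Set

$$R_n(m_0,\tau)=w(m_0,\tau)^{\frac d{d+6}}\Big(\frac{\sqrt{J(m_0,\tau)}}n\Big)^{\frac6{d+6}},\qquad r_n(m_0,\tau)=\frac{M(m_0)}{\sqrt n}+R_n(m_0,\tau).$$

For $\tau=1/n$, $r_n$ is the quantity (1.4).

**Theorem 3.1.** *Assume (A1) and (A2). For every $f\in\mathcal D$, every $m_0\in\mathcal F$ with $|m_0|\le1/2$ and every $\tau\in[\tau_n,1/n]$,*

$$\epsilon_n\big(m_0,w(m_0,\tau)\big)\asymp r_n(m_0,\tau).$$

*The lower bound holds even if $f$ is known and $Y\in\{-1,1\}$.*

The constants do not depend on $m_0$, $f$ or $\tau$, all of which may vary with $n$. The tests in the definition of the margin may be tailored to $m_0$. The next theorem shows when this is unnecessary. Let $m_{0,\nu}$ denote the univariate convex function obtained by integrating $m_0$ over all coordinates except $x_\nu$ with respect to Lebesgue measure.

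**Theorem 3.2.** *Under (A1) and (A2) there is one statistic $\overline M_n$ with $P(M^2\le\overline M_n)\ge1-\alpha$ for all $P\in\mathcal P$ and with the following property. Let $m_0\in\mathcal F$, and suppose that either*

*(i) $\tau=1/n$, or*

*(ii) $m_0$ is additive, $\tau\in[\tau_n,1/n]$, and $\sum_{\nu=1}^dw(m_{0,\nu},1/n)\le A\,w(m_0,\tau)$ for some $A\ge1$.*

*Then, for all $P\in\mathcal P$ with $\|m-m_0\|^2\le w(m_0,\tau)$,*

$$P\big(\overline M_n\le M^2+C\,r_n(m_0,\tau)\big)\ge1-\alpha .$$

*The constant $C$ depends only on $d,\alpha,f_\pm$ and, in case (ii), on $A$.*

Thus the valid tests that reject when $\overline M_n\le\eta$ attain the optimal margin in all these cases at once. The upper end $\tau=1/n$ is the natural one, since it describes the neighbourhood within which the data cannot locate $m$.

**Theorem 3.3.** *Under (A1) and (A2) there is an estimator $\tilde m$ such that, for all $P\in\mathcal P$,*

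$$E\|\tilde m-m\|^2\lesssim\inf_{\phi\in\mathcal F}\big\{\|m-\phi\|^2+w(\phi,1/n)\big\}.\tag{3.2}$$

*The associated radius satisfies $\|\tilde m-m\|^2\le\hat\rho\lesssim w(m,1/n)$ with probability at least $1-\alpha$. Conversely, for every $f\in\mathcal D$ and every $m_0\in\mathcal F$ with $|m_0|\le1/2$,*

$$\inf_{\hat m}\ \sup_{\|m-m_0\|^2\le w(m_0,1/n)}E\|\hat m-m\|^2\gtrsim w(m_0,1/n),$$

*where the supremum is over laws in $\mathcal P$ with design $f$.*

Let $\Pi$ be the projection onto $L^2_{add}$ in $L^2(f)$. Write $\Delta=m-\Pi m$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$.

**Corollary 3.4.** *Fix $P\in\mathcal P$ with $J(m,1/n)=o(n^{(d+6)/(2d+6)})$. Let $\overline T_n$ be the mean of the three statistics (2.4) obtained by rotating the subsamples, with the pilot of Theorem 3.3. Then*

$$\sqrt{3n}\,(\overline T_n-M^2)\xrightarrow{\mathcal D}\mathcal N\big(0,\ 4E[\sigma^2(X)\Delta^2(X)]+\operatorname{Var}[\Delta^2(X)]\big).$$

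For independent predictors, this is the variance that Dette and von Lieres und Wilkau (2001) obtain for their unweighted statistics $T_{1,n},T_{2,n},T_{3,n}$. Here $m$ need not be differentiable.

In the examples and proofs, $t_\nu(x)=\min(x_\nu,1-x_\nu)$ and $\pi(x)=\prod_\nu t_\nu(x)$. In the examples $|m_0|\le1/2$, and constants may depend on $m_0$.

**Example 3.5.** Suppose that $Q$ is divided into $k$ simplices on each of which $m_0$ is affine. Let $x$ lie in one such simplex $\Sigma$, with barycentric coordinates $\lambda_0\ge\lambda_1,\dots,\lambda_d$. Changing each $\lambda_i$, $i\ge1$, by less than $\lambda_i/d$ keeps the point in $\Sigma$. Hence $|U(x,\delta)|\gtrsim|\Sigma|\lambda_1\cdots\lambda_d$, and integration gives $J(m_0,\tau)\lesssim k\log^d(1/\tau)$.

For fixed $k$, Lemma 2.1 then gives $J\asymp(\log n)^d$ on $[\tau_n,1/n]$. Therefore

$$R_n(m_0,\tau_n)\asymp\frac{(\log n)^{d/2}}n,\qquad R_n(m_0,1/n)\asymp\frac{(\log n)^{d(d+3)/(d+6)}}n .$$

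Corollary 3.4 applies in every dimension. If $m_0$ is additive, the condition of Theorem 3.2(ii) holds at $\tau_n$. Thresholds of order $(\log n)^{d/2}/n$ can then be certified without knowledge of $m_0$.

**Example 3.6.** Let $m_0(x)=\psi(x_1,\dots,x_k)+p(x)$ with $1\le k\le d$. Here $p$ is affine, and the Hessian of $\psi$ has eigenvalues bounded above and away from zero. For $\delta\le1$,

$$\delta^{k/2}\pi(x)\lesssim|U(x,\delta)|\lesssim\delta^{k/2}.$$

Since $\pi^{-4/(k+4)}$ is integrable, $w(m_0,\tau)\asymp\tau^{4/(k+4)}$. The squared radius $\rho$ in Theorem 3.1 runs from order $n^{-8/(k+8)}$ to order $n^{-4/(k+4)}$, and

$$\epsilon_n(m_0,\rho)\asymp\frac{M(m_0)}{\sqrt n}+n^{-\frac6{d+6}}\rho^{\frac{4d-3k}{4(d+6)}} .$$

At the lower end the second term is $n^{-8/(k+8)}$, so only the curved directions count. If $m_0$ is additive and $k\ge2$, Theorem 3.2(ii) attains this rate. At the upper end the flat directions matter too: the margin is $O(n^{-1/2})$ if and only if $k\le4+24/d$.

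**Remark 3.7.** We do not determine the margin for $\rho<w(m_0,\tau_n)$. The lower bounds allow the error law to depend on $X$, and are not claimed for submodels with homoscedastic errors. The constants are not optimized, and we make no claim of computational efficiency.

## A Proofs

### A.1 Proof of Lemma 2.1

*(i)* Let $\psi$ be convex on $(-3,3)^d$, with $L^2$ norm $\omega$ on that cube. For $x\in[-2,2]^d$ and $z\in(-1,1)^d$,

$$2\psi(x+z/2)-\psi(x+z)\le\psi(x)\le\tfrac12\{\psi(x+z)+\psi(x-z)\}.$$

Averaging over $z$ gives $|\psi|\lesssim\omega$ on $[-2,2]^d$. Hence $\psi$ is $C\omega$-Lipschitz on $[-3/2,3/2]^d$. By mollification we may assume that $\psi$ is smooth near $[-1,1]^d$.

Let $q$ be one of the $\ell^d$ subcubes of $[-1,1]^d$, and let $a_q$ be the mean of $\nabla\psi$ on $q$. The $L^2$ and $L^1$ Poincaré inequalities and $\nabla^2\psi\succeq0$ give

$$\min_{p\text{ affine}}\int_q(\psi-p)^2\lesssim\ell^{-2}\int_q|\nabla\psi-a_q|^2\lesssim\ell^{-2}\omega\int_q|\nabla\psi-a_q|\lesssim\ell^{-3}\omega\int_q\operatorname{tr}\nabla^2\psi .$$

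By the divergence theorem, the sum over $q$ is $O(\ell^{-3}\omega^2)$. Apply this, after an affine change of variables, to $\phi$ minus its best affine approximation on $3B$, and sum over $B\in\mathcal C$. The uncovered set contributes at most $2d/n$.

*(ii)* We have $|U(x,\delta)|\le2^d\pi(x)$, so $\delta_\tau^2(x)\ge\min\{1,2^{-d}\tau/\pi(x)\}$. Integrating over $\{\min_\nu t_\nu\ge\tau^{1/d}\}$ proves $J\gtrsim\log^d(1/\tau)$.

*The windows vary slowly.* Fix $x$ and $\delta$ and put $U=U(x,\delta)$. Translate $x$ to $0$ and subtract a supporting affine function, so that $\phi\ge\phi(0)=0$. Then

$$0\le\phi(z)\le\phi(z)+\phi(-z)<t\delta,\qquad z\in tU,\quad 0<t\le1.\tag{A.1}$$

Let $y\in\frac14U$. By (A.1), $\frac14U\subset U(y,\delta)$. If $z\in U(y,\delta)$, then writing $\pm z/2=\frac12(y\pm z)+\frac12(-y)$ gives

$$\phi(z/2)+\phi(-z/2)\le\delta/2+\phi(y)+\phi(-y)<\delta .$$

Thus $U(y,\delta)\subset2U$.

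Return to the original coordinates and write $U_x=U(x,\delta_\tau(x))$. These inclusions, (2.1) and (2.2) show that, with $a=2^{d+2}$,

$$2^{-d/2}\le\frac{\delta_\tau(y)}{\delta_\tau(x)}\le2^d,\qquad a^{-1}U_x\subset U_y\subset aU_x\qquad\text{for }y\in x+\tfrac14U_x.\tag{A.2}$$

*The cover.* Put $b=1/(24da^2)$. Choose a maximal family of points $x_j\in[\tau,1-\tau]^d$ for which the sets $x_j+bU_j$ are disjoint, where $U_j=U_{x_j}$. The family is finite, because $\delta_\tau\ge\sqrt\tau$ and $\phi$ is locally Lipschitz. Write $\delta_j=\delta_\tau(x_j)$.

By maximality and (A.2), the sets $x_j+2ba^2U_j$ cover $[\tau,1-\tau]^d$. An Auerbach basis for $U_j$ gives a parallelepiped $B_j$ centred at $x_j$ with

$$x_j+2ba^2U_j\subset B_j\subset x_j+2dba^2U_j .$$

In particular $3B_j\subset x_j+\frac14U_j\subset Q$. If $y\in3B_j$, then

$$x_j+ba^{-1}U_y\subset x_j+bU_j\subset y+aU_y.$$

Comparing volumes, $y$ lies in at most $\kappa_d:=(a^2/b)^d$ of the sets $3B_j$. So the $B_j$ form a cover. By (A.1), each contributes at most $\delta_j^2|U_j|\le\tau$ to $\mathcal E$.

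*Counting.* Call $j$ *full* if $\delta_j^2|U_j|=\tau$. For a full index, the integral of $\delta_\tau^2$ over $x_j+bU_j$ is of order $\tau$. Hence there are $O(J)$ full indices.

For the other indices $\delta_j=1$. Since $U(x,5)=\prod_\nu(-t_\nu(x),t_\nu(x))$, (2.1) gives $|U_j|\asymp\pi(x_j)\asymp\pi(y)$ for $y\in x_j+bU_j$. Their number is therefore at most a constant times

$$\int_{[\tau/2,1-\tau/2]^d}\frac{dy}{\pi(y)}\lesssim\log^d(1/\tau)\lesssim J .$$

This proves (ii). □

For later use, note that the disjoint sets $x_j+bU_j$ with $j$ not full lie in $\{\pi\le C\tau\}$. That set has volume $O(\tau\log^{d-1}(1/\tau))$. Integrating $\delta_\tau^2$ over the cover gives

$$w\le2d\tau+C\tau\log^{d-1}(1/\tau)+C\tau\,\#\{j\text{ full}\}.$$

Since $w\gtrsim\tau\log^d(1/\tau)$, for $n\ge n_0$ we obtain

$$\#\{j\text{ full}\}\asymp J(\phi,\tau).\tag{A.3}$$

### A.2 Independent perturbations of a convex function

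The next lemma is the converse of Lemma 2.1(ii). It uses centred sections as in Caffarelli (1992). The selection of caps that do not interfere is in the spirit of Bárány and Reitzner (2010).

**Lemma A.1.** *Let $\phi\in\mathcal F$ and $\tau\le1/n$. There are $N\asymp J(\phi,\tau)$ invertible affine maps $\Lambda_j$ with disjoint images $D_j=\Lambda_j(Q)\subset Q$, numbers $a_j\in(0,1]$, and a convex function $\psi$ on $Q$ such that:*

*(a) $a_j^2|D_j|\asymp\tau$, and $\psi\circ\Lambda_j$ has Hessian $a_jI$ on $Q$;*

*(b) $0\le\psi-\phi\le d+1$ and $\|\psi-\phi\|^2\lesssim w(\phi,\tau)$;*

*(c) $\|(I-\Pi)v\|_f^2\ge\frac12\|v\|_f^2$ for every $v$ supported in one of the $D_j$.*

*Proof.* We use only the full indices of Section A.1. Among the affine functions $l$ with $l(x_j)=\phi(x_j)+\delta_j$, choose $l_j$ to minimize $\int(l-\phi)_+$. This integral is a coercive differentiable function of the slope. Put $g_j=l_j-\phi$ and $G_j=\{g_j>0\}$. The first order condition says that $x_j$ is the centroid of the convex set $G_j$. Consequently $x_j+z\in G_j$ implies $x_j\pm z/d\in G_j$.

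The second difference of $\phi$ at $x_j$ with increment $z/d$ is then less than $2\delta_j$. Also $x_j$ is a convex combination of $x_j+z$ and $x_j-z/d$, with weight $1/(d+1)$ on the first point. Hence

$$G_j\subset x_j+2dU_j,\qquad g_j\le(d+1)\delta_j,\qquad\int(g_j)_+^2\lesssim\tau.\tag{A.4}$$

For $z\in U_j$ we have $g_j(x_j+z)+g_j(x_j-z)>\delta_j$, so $g_j(x_j+z)>-d\delta_j$. By concavity, $g_j\ge\frac34\delta_j$ on $x_j+bU_j$.

For $k\ne j$, write $k\to j$ if $g_k(y)\ge\delta_j/2$ at some $y\in x_j+\frac b2U_j$. In that case (A.1) shows that, for every $z\in\frac b2U_j$, one of $g_k(y\pm z)$ is at least $\delta_j/2-b\delta_j\ge\delta_j/4$. Therefore

$$\int_{x_j+bU_j}(g_k)_+^2\gtrsim\tau.$$

These domains are disjoint, so by (A.4) each $k$ has a bounded number of outgoing arrows. By Turán's theorem, a fixed fraction of the full indices can be chosen with no arrows between them. Keep only these. By (A.3) their number is $N\asymp J$.

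Fix a small constant $b'\le b/2$, and choose parallelepipeds $D_j=\Lambda_j(Q)$ with

$$x_j+(b'/d)U_j\subset D_j\subset x_j+b'U_j.$$

By (A.4), $|\Lambda_j^{-1}y|\le C_3$ on $G_j$ for a constant $C_3\ge1$. Put $a_j=\delta_j/(4C_3^2)$ and

$$q_j(y)=l_j(y)-\delta_j/4+\tfrac12a_j|\Lambda_j^{-1}y|^2 .$$

Then $q_j\le l_j-\delta_j/8$ on $G_j$. Define $\psi_j=\max(\phi,q_j)$ on $G_j$ and $\psi_j=\phi$ elsewhere. Near $Q\cap\partial G_j$ we have $\psi_j=\phi$. Thus $\psi_j$ is locally convex, and hence convex.

Let $\psi=\max_j\psi_j$. Since $0\le\psi_j-\phi\le(g_j)_+$, part (b) follows from (A.4). On $D_j$ we have $q_j-\phi\ge\delta_j/2$, while $\psi_k-\phi<\delta_j/2$ for $k\neq j$. So $\psi=q_j$ there, which gives (a).

Finally, $D_j$ has width at most $b'$ in each coordinate. Write an additive $g$ as a constant plus univariate functions with integral zero. These terms are orthogonal, so $\int_{D_j}g^2\le(d+1)b'^{\,d-1}\|g\|^2$. For $v$ supported in $D_j$ it follows that

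$$\|\Pi v\|_f^2\le(d+1)b'^{\,d-1}(f_+/f_-)\|v\|_f^2.$$

Since $d\ge2$, a small $b'$ gives (c). □

Call $h\in C_c^2(Q)$ *admissible* if $|h|\le1$ and $\nabla^2h\succeq-I$. For admissible $h_j$, extended by zero, and $0<\theta\le1$, the function

$$m=\phi+\theta\Big(\psi-\phi+\sum_{j=1}^Na_j\,h_j\circ\Lambda_j^{-1}\Big)\tag{A.5}$$

is convex by (a). It satisfies $|m-\phi|\le(d+2)\theta$ and $\|m-\phi\|^2\lesssim\theta^2w$.

Take $\theta=1$ and $h_j=\pm\chi$, where $\chi\neq0$ and both signs are admissible. The Varshamov–Gilbert bound gives $e^{cN}$ convex functions, bounded by $d+3$, at mutual squared distances $\gtrsim w$. By Theorem 3.1 of Guntuboyina and Sen (2013), the $\epsilon$-entropy in $L^2$ of the uniformly bounded convex functions on the cube is $O(\epsilon^{-d/2})$. Hence $J\lesssim w^{-d/4}$, that is,

$$w(\phi,\tau)\le C_0\,\tau^{4/(d+4)}.\tag{A.6}$$

### A.3 Analysis of the statistic

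**Lemma A.2.** *For every $P\in\mathcal P$ and every pilot as in Section 2, the following hold on an event of probability at least $1-\alpha/4$.*

*(i) $\|\tilde m-m\|^2\le\hat\rho$ and $|T_n-M^2|\le\Gamma_n$.*

*(ii) Suppose that $m_0\in\mathcal F$, $\tau\in[\tau_n,1/n]$ and $\rho=w(m_0,\tau)$. If $\|m-m_0\|^2\le\rho$ and $\|\tilde m-m\|^2\le A\rho$, then $\hat\rho\le C_A\rho$ and $\Gamma_n\le C_Ar_n(m_0,\tau)$.*

*Proof.* By (A2) we may assume $\|\hat f-f\|_\infty\le\zeta$. Moments are taken conditionally on the earlier parts of the sample. Put $r=m-\tilde m$, and let $\hat\Pi_W$ be the projection with kernel $K_W$. Since $|e_i|\le2$, Hoeffding's decomposition gives

$$\begin{aligned}ES_n(W)&=\|\hat\Pi_W(rf/\hat f)\|_{\hat f}^2=\|\hat\Pi_Wr\|_{\hat f}^2+O(\zeta\|r\|^2),\\ \operatorname{Var}S_n(W)&\lesssim\|r\|^2/n+\dim W/n^2 .\end{aligned}\tag{A.7}$$

*The radius.* The space used for $S$ contains $\tilde m$. By Lemma 2.1(i) and (2.3), its squared distance from $r$ is $O(L^{-3}(\hat s+\|r\|^2)+1/n)$. Note that $\hat s\ge1/n$. Fix $L$ large. Then (A.7) and Chebyshev's inequality show that, for any $\beta>0$, with probability at least $1-\beta$,

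$$\big|S-\|r\|_f^2\big|\le\tfrac12\|r\|_f^2+C_\beta\hat s .\tag{A.8}$$

With $\beta=\alpha/16$ and $C_1$ large, this yields $\|r\|^2\le\hat\rho\lesssim\|r\|^2+\hat s$.

*The statistic.* We first check that $\tilde\Delta$ is bounded. Write $\hat\Pi\tilde m=c+\sum_\nu g_\nu(x_\nu)$ with $\int g_\nu=0$. Then $|c|+\sum\|g_\nu\|\lesssim1$. The normal equations say that $\tilde\Delta\hat f$ integrates to zero over the coordinates other than $x_\nu$. They give

$$\|g_\nu\|_\infty\lesssim1+|c|+\sum_{\mu\ne\nu}\|g_\mu\|\lesssim1.$$

Together with (A.7), this shows

$$\operatorname{Var}T_n\lesssim(\|\tilde\Delta\|^2+\|r\|^2)/n+\hat R^2.\tag{A.9}$$

Since $\Delta=(I-\Pi)(\tilde\Delta+r)$,

$$M^2=\int(\tilde\Delta^2+2\tilde\Delta r)f+\|(I-\Pi)r\|_f^2-\|\Pi\tilde\Delta\|_f^2-2\langle\Pi\tilde\Delta,r\rangle_f .$$

The integral is the mean of the first term of (2.4). Because $\tilde\Delta$ is orthogonal to $L^2_{add}$ in $L^2(\hat f)$, we have $\|\Pi\tilde\Delta\|_f\lesssim\zeta\|\tilde\Delta\|$.

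For $W=(I-\hat\Pi)V_2$,

$$0\le\|(I-\hat\Pi)r\|_{\hat f}^2-\|\hat\Pi_Wr\|_{\hat f}^2\lesssim\operatorname{dist}^2(r,V_2)=\operatorname{dist}^2(m,V_2).$$

Comparing the two minimization problems over $L^2_{add}$ gives $\|(I-\hat\Pi)r\|_{\hat f}^2=\|(I-\Pi)r\|_f^2+O(\zeta\|r\|^2)$. With Lemma 2.1(i) and (2.3) we conclude that

$$|ET_n-M^2|\lesssim(1+\|r\|^2/\hat\rho)\hat R+\zeta\|r\|(\|r\|+\|\tilde\Delta\|)+\zeta^2\|\tilde\Delta\|^2.\tag{A.10}$$

As $\zeta^2\le n^{-1/2}$, part (i) follows from (A.9), (A.10) and Chebyshev's inequality.

*Part (ii).* Constants may now depend on $A$. Abbreviate $J=J(m_0,\tau)$ and $R=R_n(m_0,\tau)$, and define $\ell_*$ by $\ell_*^{d+6}=n^2\tau\rho=J(n\tau)^2$. Since $\tau_n\le\tau\le1/n$,

$$1\le\ell_*^{d+6}\le n\rho\le J,\qquad R=\rho\,\ell_*^{-3}=\sqrt{J\ell_*^d}\,/n,\qquad\sqrt{\rho/n}\le\sqrt J/n\le R\le\rho.\tag{A.11}$$

The cover of Lemma 2.1(ii) for $m_0$ has $O(J)$ sets, and (2.3) gives $\mathcal E(\tilde m,\mathcal C)\lesssim\rho$. It is a candidate in both minimizations. Hence $\hat s\lesssim\rho$ and $\hat\rho\lesssim\rho$. The choice $\ell=\lceil\ell_*\rceil$ gives $\hat R\lesssim R$. Moreover $\|\tilde\Delta\|\lesssim M(m_0)+\sqrt\rho\lesssim 1$. It remains to show that, uniformly in $m_0$ and $\tau$,

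$$\zeta\sqrt\rho=o(n^{-1/2}+R).\tag{A.12}$$

We have $\zeta=o(n^{-7/22})$. If $\rho\le C_0n^{-4/11}$, then $\zeta\sqrt\rho=o(n^{-1/2})$. Otherwise (A.6) forces $d\ge8$, and (A.11) gives

$$R\ge\rho(n\rho)^{-3/14}=\sqrt\rho\,\rho^{2/7}n^{-3/14}\gtrsim\sqrt\rho\,n^{-7/22}.\qquad\square$$

### A.4 Proof of Theorem 3.1

The upper bound follows from Lemma A.2 with the constant pilot $\tilde m=m_0$ and the test (2.5).

For the lower bound, let $Y\in\{-1,1\}$, so that $m$ and $f$ determine the law. Keep the notation of (A.11), and write $M_0=M(m_0)$ and $\ell=\ell_*$. Let $K$ be a large constant.

**Case 1: $R\ge KM_0/\sqrt n$.** We place a smoothed kink at a random position and orientation in each $D_j$, and hide a ripple inside it.

*The priors.* Let $\Psi$ be the $d$-th derivative of a nonzero function in $C_c^\infty(-1,1)$. Choose a smooth $\Phi$ that vanishes on $(-\infty,-2]$, with $\Phi''$ compactly supported and $\Phi''\ge|\Psi''|$. Let $\omega$ and $s$ be independent and uniform on $[1,2]^d$ and $[-1,2d+1]$. For a nonzero $\chi\ge0$ in $C_c^\infty(Q)$, put

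$$u(x)=\chi(x)\,\ell^{-1}\Phi\big(\ell(\langle\omega,x\rangle-s)\big),\qquad v(x)=\chi(x)\,\ell^{-1}\Psi\big(\ell(\langle\omega,x\rangle-s)\big).$$

Each of $u$ and $u\pm v$ is $\chi$ times a convex function whose values and gradient are bounded on $Q$, uniformly in $\ell\ge1$. After multiplying $\chi$ by a small constant, all three are admissible.

Let $\beta$ be uniform on $\{0,1\}$ and $\xi$ uniform on $\{-1,1\}$, with all variables independent. Prior $t\in\{0,1\}$ is the law of (A.5) with $\phi=m_0$, where the $h_j$ are independent copies of $h=\beta(u+t\xi v)$. For a small constant $\theta$, both priors are supported on convex functions with $|m|\le3/4$ and $\|m-m_0\|^2\le\rho$.

Integration over $s$ gives

$$E[v(x)v(y)]=\frac{\chi(x)\chi(y)}{(2d+2)\ell^3}\,F(\ell(x-y)),\qquad F(z)=\frac1{2\pi}\int|\hat\Psi(\lambda)|^2\,Ee^{i\lambda\langle\omega,z\rangle}\,d\lambda .$$

By Minkowski's inequality and Plancherel's theorem,

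$$\|F\|_{L^2(\mathbb R^d)}\lesssim\int|\hat\Psi(\lambda)|^2|\lambda|^{-d/2}d\lambda<\infty.$$

The vanishing moments of $\Psi$ play the same role here as for ridgelets [see Candès (1999)]. For an independent copy $v'$ of $v$ we obtain

$$E\|v\|^2\asymp\ell^{-3},\qquad E\langle v,v'\rangle^2\lesssim\ell^{-d-6}.\tag{A.13}$$

*The mixtures are close.* The difference $E_1h^{\otimes k}-E_0h^{\otimes k}$ vanishes for $k<2$. For $k\ge2$ it is half a sum of at most $2^k$ expected tensor products, each with an even number $i\ge2$ of factors $v$ and $k-i$ factors $u$. The squared $L^2(Q^k)$ norm of such a term is

$$E[\langle v,v'\rangle^i\langle u,u'\rangle^{k-i}]\le E\langle v,v'\rangle^2.$$

Hence $\|E_1h^{\otimes k}-E_0h^{\otimes k}\|^2\lesssim4^k\ell^{-d-6}$.

Condition on the design. Under both mixtures, the responses in different sets $D_j$ are independent, and the laws agree outside these sets. Use $m_*=m_0+\theta(\psi-m_0)$ as reference. Under $m_*$, the variables $Z_i=Y_i/(1+Y_im_*(X_i))$ are independent and centred, with variance at most 3. The likelihood ratio of mixture $t$ in $D_j$ is

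$$L_t=E_t\prod_{i:X_i\in D_j}\big(1+\theta a_jh(\Lambda_j^{-1}X_i)Z_i\big).$$

We have $L_0\ge P(\beta=0)=1/2$. So the Kullback–Leibler divergence within $D_j$ is at most $2E_*(L_1-L_0)^2$. Expand the product, use the orthogonality of distinct products of the $Z_i$, and average over the $3n$ design points. The total divergence is at most

$$C\ell^{-d-6}\sum_{j=1}^N\sum_{k\ge2}\frac{(36nf_+\theta^2a_j^2|D_j|)^k}{k!}\lesssim\theta^4\ell^{-d-6}J(n\tau)^2=\theta^4,$$

where we used $n\tau\le1$. Fix $\theta$ so small that the total variation distance between the mixtures is at most $(1-2\alpha)/2$.

*The values of $M^2$ are separated.* The signs $\xi_j$ are independent and centred, so cross terms vanish. Lemma A.1(c) and (A.13) give

$$\gamma:=E_1M^2-E_0M^2=\frac{\theta^2}2\sum_ja_j^2\,E\|(I-\Pi)(v\circ\Lambda_j^{-1})\|_f^2\asymp N\tau\ell^{-3}\asymp R .$$

Resampling $h_j$ changes $m$ by a function supported in $D_j$ with norm $O(\sqrt\tau)$. It therefore changes $M^2$ by $O(\sqrt\tau\,\|\Delta1_{D_j}\|+\tau)$. By the Efron–Stein inequality, under either prior,

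$$\operatorname{Var}M^2\lesssim\tau(M_0^2+\rho)+N\tau^2\lesssim M_0^2/n+\tau\rho .$$

By (A.11), $\tau\rho/R^2=\ell^6/J\le J^{-d/(d+6)}$. This tends to zero uniformly, since $J\gtrsim(\log n)^d$. Thus $\operatorname{Var}M^2/\gamma^2\lesssim K^{-2}+o(1)$.

Put $\eta=E_1M^2-\gamma/3$ and take $K$ and $n_0$ large. Outside events of prior probability at most $(1-2\alpha)/8$, we have $M^2>\eta$ under prior 1 and $M^2\le\eta-\gamma/3$ under prior 0. A valid test with power $1-\alpha$ on (3.1), with $\epsilon=\gamma/3$, would force a total variation distance of at least $\frac34(1-2\alpha)$. This is a contradiction. So the margin is at least $\gamma/3\gtrsim r_n(m_0,\tau)$.

**Case 2: $R<KM_0/\sqrt n$.** Let

$$g=\sum_\nu m_{0,\nu}-(d-1)\int m_0$$

be the marginal integration projection of $m_0$ for Lebesgue measure. It is additive, convex and bounded by $d$. It is also the orthogonal projection in $L^2(Q)$, so $\|m_0-g\|\lesssim M_0$.

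Put $m_1=(1-t)m_0+tg$ with $t=c/(\sqrt nM_0)$. Since $R\ge\sqrt J/n$, we have $t\le cK/\sqrt J\to0$. Thus $m_1$ is convex, $|m_1|\le3/4$, and $\|m_1-m_0\|^2\lesssim c^2/n$. For small $c$, $m_1$ lies in the ball, and the Kullback–Leibler divergence between the two samples is $O(c^2)$. On the other hand,

$$M^2(m_1)=(1-t)^2M_0^2\le M_0^2-cM_0/\sqrt n .$$

Taking $\eta=M_0^2-cM_0/(2\sqrt n)$ shows that the margin is at least $cM_0/(2\sqrt n)\gtrsim r_n(m_0,\tau)$. □

### A.5 Proofs of Theorems 3.2 and 3.3

We construct two pilots by least squares over a union of nets, using the notion of metric dimension of Le Cam and Birgé [see Birgé (2006)]. Consider either of the following pairs:

* $\mathcal G=\mathcal F$ and $D(\phi)=J(\phi,1/n)$;
* $\mathcal G=\mathcal F\cap L^2_{add}$ and $D(\phi)=\sum_\nu J(\phi_\nu,1/n)$, where $\phi_\nu$ are the marginal integrals.

In both cases $\log n\lesssim D\le dn$.

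*Local entropy.* We claim that, for $\phi\in\mathcal G$ and $\rho\ge D(\phi)/n$, the set $\{\psi\in\mathcal G:\|\psi-\phi\|^2\le\rho\}$ is covered by $e^{CD(\phi)}$ sets of diameter at most $\sqrt\rho/2$.

In the first case, take the cover of Lemma 2.1(ii) for $\phi$ and $\tau=1/n$. Given $c>0$, (2.3) and Lemma 2.1(i) provide a constant $\ell$ such that every $\psi$ in the ball is within $c\sqrt\rho$ of $V(\mathcal C,\ell)$. Here we use $n\rho\gtrsim\log n$. The projections onto this space lie in a ball of radius $\sqrt\rho$ and dimension $O(D(\phi))$. The volume bound for Euclidean balls proves the claim, even with diameter $4c\sqrt\rho$.

In the second case, apply this argument in dimension one to each marginal integral. Then use $\max_\nu\|h_\nu\|^2\le\|h\|^2\le\sum_\nu\|h_\nu\|^2$, which holds for additive $h$.

*The nets.* For $k=1,\dots,dn$, let $\mathcal N_k$ be a maximal $\epsilon_k$-separated subset of $\{\phi\in\mathcal G:D(\phi)\le k\}$, where $\epsilon_k^2=C_4k/n$. It is finite because $\mathcal F$ is totally bounded. By iterating the claim, a subset of $\mathcal N_k$ of diameter at most $2^i\epsilon_k$ has at most $e^{Ck(i+1)}$ points. Therefore, for a given $c_0>0$, large $C_4$ and every $m$,

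$$\sum_{\phi\in\mathcal N_k}e^{-c_0n\|\phi-m\|^2}\le1+\sum_{i\ge0}\exp\{Ck(i+2)-c_0C_4k4^{i-1}\}\le2.\tag{A.14}$$

Let $\tilde m$ be the least squares estimator over $\mathcal N=\bigcup_k\mathcal N_k$, computed from the first part of the sample.

*The risk.* Put $Z_\phi=(Y-\phi(X))^2-(Y-m(X))^2$, with sample mean $\bar Z_\phi$. Then $|Z_\phi|\le4$, $EZ_\phi=\|\phi-m\|_f^2$ and $EZ_\phi^2\le16EZ_\phi$. For $\lambda=1/32$ this gives $Ee^{-\lambda Z_\phi}\le e^{-\lambda EZ_\phi/2}$. By (A.14) with $c_0=\lambda f_-/4$,

$$E\sum_{\phi\in\mathcal N}\exp\big\{\lambda n\big(\tfrac14\|\phi-m\|_f^2-\bar Z_\phi\big)\big\}\le2dn .$$

Jensen's inequality and $E\bar Z_{\tilde m}\le\min_{\phi\in\mathcal N}EZ_\phi$ now yield

$$E\|\tilde m-m\|^2\lesssim\min_{\phi\in\mathcal N}\|\phi-m\|^2+\frac{\log n}n\lesssim\inf_{\phi\in\mathcal G}\Big\{\|\phi-m\|^2+\frac{D(\phi)}n\Big\}.\tag{A.15}$$

*Theorem 3.2.* Let $\overline M_n$ be the smaller of the two values of $T_n+\Gamma_n$ obtained from the two pilots. Lemma A.2(i) gives the coverage. Use the first pilot in case (i) and the second in case (ii). By (A.15) with $\phi=m_0$ and Markov's inequality, its squared error is at most a constant times $w(m_0,\tau)$ with probability at least $1-\alpha/2$. Lemma A.2 then gives $\overline M_n\le M^2+2\Gamma_n\le M^2+Cr_n(m_0,\tau)$ with probability at least $1-\alpha$.

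*Theorem 3.3.* Inequality (3.2) is (A.15) for the first pilot. The statement about $\hat\rho$ follows from Markov's inequality and Lemma A.2 with $m_0=m$ and $\tau=1/n$.

For the lower bound use (A.5) with $\phi=m_0$, $\tau=1/n$, $h_j=\pm\chi$, a small constant $\theta$, and binary responses. Flipping one sign changes $m$ only on $D_j$, by a function of squared norm $\asymp\theta^2/n$. The corresponding Kullback–Leibler divergence is $O(\theta^2)$. Assouad's lemma gives a risk $\gtrsim N/n\asymp w(m_0,1/n)$. □

### A.6 Proof of Corollary 3.4

Put $\rho=w(m,1/n)$ and $R=R_n(m,1/n)$. By assumption $R=o(n^{-1/2})$. By (A.15) and (A.8), with $\beta$ arbitrary,

$$\|r\|^2=O_P(\hat\rho),\qquad\hat\rho=O_P(\rho),\qquad\hat R=O_P(R).$$

Hence (A.10) and (A.12) show that the conditional bias of $T_n$ is $o_P(n^{-1/2})$. By (A.6) and (A.7), the centred $U$-statistic in (2.4) is also $o_P(n^{-1/2})$.

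Finally, $\Delta-\tilde\Delta=(I-\Pi)r-\Pi\tilde\Delta$ tends to zero in $L^2$ in probability. Both $\Delta$ and $\tilde\Delta$ are bounded, by the normal equations. So the summand in the first term of (2.4) converges in $L^2(P)$, in probability, to $\Delta^2(X)+2\Delta(X)\varepsilon$. It follows that

$$T_n-M^2=\frac1n\sum_i\{\Delta^2(X_i)-M^2+2\Delta(X_i)\varepsilon_i\}+o_P(n^{-1/2}).$$

Averaging over the three rotations and applying the central limit theorem completes the proof. □

## References

F. Abramovich, I. De Feis, T. Sapatinas (2009). Optimal testing for additivity in multiple nonparametric regression. Ann. Inst. Statist. Math. 61, 691–714.

R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

I. Bárány, D.G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 274–291.

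I. Bárány, M. Reitzner (2010). On the variance of random polytopes. Adv. Math. 225, 1986–2001.

P.C. Bellec (2021). Adaptive confidence sets in shape restricted regression. Bernoulli 27, 66–92.

J.O. Berger, M. Delampady (1987). Testing precise hypotheses. Statist. Sci. 2, 317–352.

P.J. Bickel, Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A 50, 381–393.

L. Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 273–325.

L.A. Caffarelli (1992). Boundary regularity of maps with convex potentials. Comm. Pure Appl. Math. 45, 1141–1151.

T.T. Cai, M.G. Low, Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. Ann. Statist. 41, 722–750.

E.J. Candès (1999). Harmonic analysis of neural networks. Appl. Comput. Harmon. Anal. 6, 197–218.

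L. Comminges, A.S. Dalalyan (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. Electron. J. Stat. 7, 146–190.

H. Dette, C. von Lieres und Wilkau (2001). Testing additivity by kernel-based methods – what is a reasonable test? Bernoulli 7, 669–697. (We follow the notation of the preprint of July 2000.)

D.L. Donoho (1988). One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

A. Guntuboyina, B. Sen (2013). Covering numbers for convex functions. IEEE Trans. Inform. Theory 59, 1957–1965.

A. Guntuboyina, B. Sen (2015). Global risk bounds and adaptation in univariate convex regression. Probab. Theory Related Fields 163, 379–411.

Q. Han, J.A. Wellner (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

L. Kania, T. Manole, L. Wasserman, S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

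G. Kur, F. Gao, A. Guntuboyina, B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Statist. 52.

B. Laurent (1996). Efficient estimation of integral functionals of a density. Ann. Statist. 24, 659–681.

A. Prasadan, M. Neykov (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

J. Robins, L. Li, E. Tchetgen, A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

J. Robins, A. van der Vaart (2006). Adaptive nonparametric confidence sets. Ann. Statist. 34, 229–253.
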